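# Satisfying consistent test case sets with short rules in Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos and Dinh proved that a set of test cases is satisfied by some Bayesian Knowledge Base (BKB) exactly when the set is consistent. Their construction uses rules that mention every random variable. We strengthen this theorem for variables with finitely many values. First, every consistent set of $n$ test cases is satisfied by a BKB on the same variables whose rules have at most $5\lceil\sqrt n\rceil$ antecedents, however many variables there are. This BKB may be cyclic and incomplete, but it is non-circular: no complete state is supported only through circular reasoning. Second, the order $\sqrt n$ is optimal in the worst case among non-circular BKBs. Both cycles and incompleteness are needed to attain it, since the worst-case rule length is $\Theta(n)$ for acyclic BKBs and $\Omega(n/\log n)$ for complete BKBs. For unrestricted BKBs we prove a worst-case lower bound of $\Omega((n/\log n)^{1/3})$, which leaves a gap.

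*Keywords:* Bayesian knowledge bases; Knowledge validation; Test case consistency; Rule length; Cyclic dependencies

## 1. Introduction

A knowledge base is validated against test cases, each recording the answer that an expert expects for some evidence. Before trying to meet these expectations, one should know whether they can be met at all. It also matters what kind of knowledge base meets them, because the expert must be able to read its rules.

We consider Bayesian Knowledge Bases (BKBs) [13,10], which express uncertain knowledge by weighted "if–then" rules. Unlike Bayesian Networks (BNs), they may contain directed cycles and may leave some states unrepresented. Santos and Dinh [11] characterized the test case sets that some BKB satisfies by a combinatorial condition called consistency. In their construction, each expected solution is singled out by a rule whose antecedents instantiate all the other variables. On $N$ variables, such a rule has $N-1$ antecedents.

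This raises two questions. (1) How short can the rules be made when there are only $n$ test cases? (2) Do cycles and incompleteness help to shorten them? A standard argument gives a BN with at most $n-1$ parents per variable. We show that this order is optimal for BNs, and that BKBs can do quadratically better.

Our main result, Theorem 4.3, states that a set of $n$ test cases is consistent if and only if it is satisfied by a non-circular BKB with at most $5\lceil\sqrt n\rceil$ antecedents per rule. Non-circular BKBs, defined in Section 2, include all acyclic BKBs and all complete BKBs. The variables have finitely many values, and no auxiliary variables are allowed. Table 1 summarizes our bounds.

**Table 1.** Worst-case rule length needed to satisfy a consistent set of at most $n$ test cases, for $n\ge24$.

| Class of BKBs | Lower bound | Upper bound |
|---|---|---|
| Acyclic (including BNs) | $n/192$ | $n-1$ |
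| Complete | $\Omega(n/\log n)$ | $n-1$ |
| Non-circular | $\sqrt n/6-1$ | $5\lceil\sqrt n\rceil$ |
| All | $\Omega((n/\log n)^{1/3})$ | $5\lceil\sqrt n\rceil$ |

Sections 2 and 3 fix the model and the validation problem. Section 4 gives the construction, and Section 5 gives the lower bounds. Related work and conclusions follow in Sections 6 and 7. The proofs are in Appendix A.

## 2. Background

We use the model of [11], over a fixed set of $N$ random variables, each with finitely many values.

### 2.1. Representing knowledge with BKBs

An *I-node* is an instantiation $X=v$ of a variable. A *state* is a set of I-nodes with at most one for each variable. It is *complete* if it has one for every variable. Two states are *mutually exclusive* if they give different values to some variable.

A *correlation-graph* consists of the I-nodes and a set of *S-nodes*. Each S-node $q$ is a rule $\mathrm{Tail}(q)\Rightarrow\mathrm{Head}(q)$, whose tail is a set of I-nodes and whose head is one I-node. Links run from the members of the tail to $q$, and from $q$ to the head.

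**Definition 2.1.** A *BKB* is a correlation-graph with a weight $w(q)\in[0,1]$ on each S-node, such that:

1. Every tail is a state.
2. Distinct S-nodes with the same head have mutually exclusive tails.
3. If the heads of some S-nodes are distinct instantiations of one variable, and no two of their tails are mutually exclusive, then their weights sum to at most 1.

Its *rule length* is the largest size of a tail.

### 2.2. Reasoning with BKBs

A variable $X$ is *supported* in a complete state $\theta$ if some S-node has the I-node of $X$ in $\theta$ as its head and has its tail inside $\theta$. This S-node is unique by condition 2. We say that $X$ *reads* the variables of its tail in $\theta$. Let $V_\theta(X)$ consist of these variables together with $X$.

A complete state is *supported* if every variable is supported in it. It is *well-represented* if, in addition, its reading relation is acyclic. In that case its S-nodes form its *inference*, and its probability $P(\theta)$ is the product of their weights. For other complete states we put $P(\theta)=0$. An S-node whose tail mentions the variable of its head lies in no inference, so we discard such S-nodes.

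**Definition 2.2.** A BKB, or its correlation-graph, is

- *acyclic* if the correlation-graph has no directed cycle;
- *complete* if every complete state is well-represented;
- *non-circular* if every supported complete state is well-represented.

Each of the first two properties implies the third. In a non-circular BKB, one can check variable by variable that a complete state has an inference, without testing for cycles.

We will often use the following facts. The first is immediate, and it implies the second.

**(F1)** If $X$ is supported in $\theta$, and $\theta'$ agrees with $\theta$ on $V_\theta(X)$, then the same S-node supports $X$ in $\theta'$.

**(F2)** If $X$ is supported in two complete states $\theta,\theta'$ that differ only at $Y$, then $Y\in V_\theta(X)$ if and only if $Y\in V_{\theta'}(X)$.

## 3. BKB validation

A *test case* $t=\langle e,a\rangle$ consists of a state $e$, the evidence, and an I-node $a$ compatible with it, the expected answer. A complete state containing $e$ is *correct* for $t$ if it contains $a$, and *incorrect* otherwise.

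**Definition 3.1.** A BKB *satisfies* $t$ if some well-represented correct state is strictly more probable than every well-represented incorrect state. It satisfies a set of test cases if it satisfies each member.

**Definition 3.2** [11]. Let $T=\{t_1,\dots,t_n\}$, where $t_i=\langle e_i,a_i\rangle$, and choose a correct state $\theta_i$ for each $t_i$. The associated *consistency graph* has a link $t_i\to t_j$ whenever $\theta_j$ is incorrect for $t_i$. The set $T$ is *consistent* if some choice makes this graph acyclic. We call the states of such a choice *witnesses*.

**Theorem 3.1** (Santos and Dinh [11, Theorem 5.3]). *A test case set is consistent exactly when some BKB satisfies it.*

## 4. Validation with short rules

Our task is to represent the witnesses with prescribed relative probabilities. Fix an integer $m\ge1$, a nonempty set $\Theta$ of at most $m^2$ complete states, and a function $\mu$ from all complete states to $[1,4/3]$.

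**Definition 4.1.** A *$\mu$-representation* of $\Theta$ is a non-circular correlation-graph satisfying conditions 1 and 2 of Definition 2.1, with a factor $\varphi(q)\in[3/4,4/3]$ on each S-node, such that:

- Every state of $\Theta$ is well-represented.
- For every well-represented complete state $\theta$, the factors in its inference have product $\mu(\theta)$.
- Each variable occurs in the heads of at most $2|\Theta|$ S-nodes.

### 4.1. Sparse sets of states

Call $\Theta$ *sparse* if there is a complete state $o$ such that, for every variable $Y$, the set
$$C(Y)=\{\theta\in\Theta:\theta(Y)\ne o(Y)\}$$
has at most $m-1$ members. We call a variable *zero* in a state if it has its value from $o$, and *nonzero* otherwise.

Suppose that $\Theta$ is sparse and $N>m$. Order the variables, and cut them into consecutive blocks $B_1,\dots,B_b$, where $1\le|B_1|\le m$ and all other blocks have size $m$. Put $U_j=B_1\cup\dots\cup B_j$, with $U_0=\emptyset$.

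The *leader* of a state in $\Theta\setminus\{o\}$ is its first nonzero variable. There are at most $m^2$ leaders. Partition them into possibly empty sets $\Lambda_1,\dots,\Lambda_m$, each of size at most $m$.

The *first difference* of two distinct complete states is the first variable on which they differ. Among $s$ states there are at most $s-1$ first differences, because each is the first difference of two lexicographically consecutive states. Let $D(Y)$ be the set of first differences among $C(Y)\cup\{o\}$. Then $|D(Y)|\le m-1$, and $D(Y)$ contains the leader of every state in $C(Y)$.

**Algorithm 1 (for selecting the tail of a rule).**

*Input:* A variable $X$ and a complete state $\theta$.

*Output:* The rule whose head is the I-node of $X$ in $\theta$, and whose tail is the restriction of $\theta$ to the variables read below.

If $X\in B_1$, read nothing. Otherwise let $X$ be the $a$th variable of $B_{j+1}$.

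1. Read $B_j\cup(\Lambda_a\cap U_j)$.
2. If step 1 found a nonzero variable, let $Y$ be the first one and read $D(Y)\cap U_j$.

If $X\notin B_b$, stop. Otherwise continue.

3. If step 1 found a nonzero variable, and the first nonzero variable among all those read so far belongs to $\Lambda_a$, read $B_b\setminus\{X\}$.
4. If step 1 found only zeros and $X$ is nonzero, then:
   - (a) read $D(X)\cap U_{b-1}$;
   - (b) if these variables are all zero, read the variables of $B_b$ that precede $X$.

Here "first" always refers to the fixed order of the variables. Our correlation-graph consists of the distinct rules obtained from all variables $X$ and all $\theta\in\Theta\cup\{o\}$.

The variables of each block share the work of checking the preceding block. Each of them watches $m$ possible leaders. Once the true leader is found, fewer than $m$ states remain possible, and a few more readings tell them apart.

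The last block has no successor to check it. It is checked by one of its own variables, selected by the leader. Different states select different variables, which creates cycles in the correlation-graph. However, no supported state selects two.

**Lemma 4.1.** *If $\Theta$ is sparse and $N>m$, then this graph, with suitable factors, is a $\mu$-representation of $\Theta$ of rule length at most $4m-2$.*

### 4.2. Arbitrary consistent test case sets

If $\Theta$ is not sparse, there is a variable each of whose values excludes at least $m$ states. We condition on that variable and repeat. Fewer than $m$ rounds are needed along any branch.

**Lemma 4.2.** *Every nonempty set $\Theta$ of at most $m^2$ complete states has a $\mu$-representation of rule length at most $4m-2+\lfloor(|\Theta|-1)/m\rfloor$.*

Choosing $\mu$ to decrease along a topological order of the consistency graph gives our main result.

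**Theorem 4.3.** *Let $T$ be a set of $n\ge1$ test cases over $N$ variables with finitely many values. Then $T$ is consistent if and only if it is satisfied by a non-circular BKB on the same variables such that:*

1. *its rule length is at most $5\lceil\sqrt n\rceil$;*
2. *it has at most $2nN$ S-nodes;*
3. *every S-node whose head variable has $d$ values has weight in $[1/(2d),1/d]$.*

*Given witnesses for $T$, this BKB can be constructed in polynomial time.*

For comparison, we record the elementary bound for BNs.

**Proposition 4.1.** *Every consistent set of $n\ge1$ test cases is satisfied by a BN with positive tables and at most $n-1$ parents per variable. Hence it is satisfied by an acyclic, complete BKB of rule length at most $n-1$.*

## 5. Test case sets that require long rules

Let $N=2^s$ with $s\ge2$, and let $X_0,\dots,X_{N-1}$ be binary. We identify a variable with its index, and a complete state with the set of variables equal to 1.

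We may assume that all weights are positive. Indeed, replacing zero weights by a sufficiently small positive number preserves the inequalities of Definition 3.1, and our lower bounds do not use condition 3 of Definition 2.1.

### 5.1. Forcing interactions

Suppose that $\emptyset$ and all singletons are well-represented. Distinct variables $i,j$ *interact* if
$$P(\emptyset)P(\{i,j\})\ne P(\{i\})P(\{j\}).$$
We will force quadratically many interactions with linearly many test cases.

For $1\le r<N$, let $\lambda(r)$ be the largest power of two dividing $r$, and put
$$L(r)=\{i:r-\lambda(r)<i<r\},\qquad R(r)=\{l:r<l<r+\lambda(r)\}.$$
Fix $1\le h\le s$, and divide the variables into $2^h$ consecutive *classes* of equal size. A *pivot* is a positive multiple of $N/2^h$ below $N$.

For disjoint sets $\sigma$ and $F$, let $[\sigma;F]$ be the evidence that leaves $F$ unassigned, sets $\sigma$ to 1, and sets all other variables to 0. Table 2 defines a test case set $T_{N,h}$.

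**Table 2.** The set $T_{N,h}$. The index $r$ ranges over the pivots.

| Type | Evidence | Answer | Range | Witness |
|---|---|---|---|---|
| 1 | $[\emptyset;\{0\}]$ | $X_0=0$ | | $\emptyset$ |
| 1 | $[\emptyset;\{j\}]$ | $X_j=1$ | $j\ge1$ | $\{j\}$ |
| 2 | $[\{0\};\{j\}]$ | $X_j=0$ | $j\ge1$ | $\{0\}$ |
| 3 | $[\{r\};L(r)\cup R(r)]$ | $X_j=0$ | $j\in L(r)\cup R(r)$ | $\{r\}$ |
| 4 | $[\emptyset;\{i,r\}]$ | $X_r=0$ | $i\in L(r)$ | $\{i\}$ |
| 5 | $[\{l\};L(r)\cup\{r\}]$ | $X_r=1$ | $l\in R(r)$ | $\{r,l\}$ |

The state $\{r\}$ serves as a threshold. For all $i\in L(r)$ and $l\in R(r)$, the test cases force $P(\{i,l\})<P(\{r\})<P(\{i\})$, although no test case is devoted to that pair.

**Lemma 5.1.** *The set $T_{N,h}$ is consistent and has fewer than $2(h+1)N$ members. In every BKB with positive weights that satisfies it, $\emptyset$ and all singletons are well-represented, and any two variables in different classes interact.*

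### 5.2. Bounds on rule length

A *sink* is a variable that no variable reads in $\emptyset$. For a sink $z$, put
$$A_z=V_\emptyset(z)\cup V_{\{z\}}(z).$$
If the rule length is $k$, then $|A_z|\le2k+1$. A sink can interact with a variable outside $A_z$ only if that variable causes the sink to be read.

**Lemma 5.2.** *Suppose that the weights are positive, the rule length is $k$, and $\emptyset$ and all singletons are well-represented.*

(a) *If a sink $z$ interacts with $u\notin A_z$, then some variable $c$ reads $z$ in $\{u\}$. Moreover, either $c=u$ or $c$ reads $u$ in $\emptyset$.*

(b) *Among any $g$ sinks, at most $kg$ pairs interact.*

The new readings in part (a) must not close a cycle in any well-represented state. This is the obstruction behind the last three parts of the next theorem. The first part follows by counting interactions.

**Theorem 5.3.** *For each $n\ge24$ and each class below, there is a consistent set of at most $n$ test cases over binary variables such that every BKB of that class on the same variables which satisfies the set has rule length:*

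(a) *at least $\sqrt n/6-1$, for non-circular BKBs;*

(b) *at least $n/192$, for acyclic BKBs;*

(c) *$\Omega(n/\log n)$, for complete BKBs;*

(d) *$\Omega((n/\log n)^{1/3})$, for arbitrary BKBs.*

## 6. Related work

The closest work is that of Santos and Dinh [11]. Consistency graphs, and the idea of ranking the expected solutions along a topological order, are theirs. They also proved that deciding consistency is NP-complete, which is why the running time in Theorem 4.3 assumes that witnesses are supplied.

If a test case is read as the default "if $e$, then normally $a$", consistency corresponds to the tolerance condition of Adams [1] and Goldszmidt and Pearl [7]. Eiter and Lukasiewicz [5] study the complexity of reasoning with such defaults. These works concern consistency and entailment, whereas we ask how locally a model can be represented. Another line of research studies parameter changes in a given structure, for BNs [4,9] and for BKBs [12]. Here the structure is free, and each lower bound covers every structure in its class.

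For undirected models, Kahle [8, Theorem 13] proved that every distribution supported on fewer than $2^g$ states lies in the closure of the hierarchical model with all interactions of order $g$. Factors of logarithmic size therefore suffice in that setting. A complete inference, however, has just one factor per variable, and these factors must be ordered acyclically. Theorem 5.3(d) shows that the logarithmic bound fails for BKBs.

We borrow several standard ideas. The fact that $s-1$ coordinates distinguish $s$ states goes back to Bondy [3], and Proposition 4.1 is a routine application of its ordered form. The choice between a splitting variable and a plurality state resembles the majority-vote strategy of query learning [2]. Non-circularity is the BKB analogue of the coincidence of supported and stable models of a logic program, studied by Fages [6].

## 7. Conclusion

Every consistent set of $n$ test cases over finite-valued variables can be satisfied with rules of length $O(\sqrt n)$. This order is optimal in the worst case among non-circular BKBs. It cannot be attained if either cycles or incompleteness are forbidden, so these two features together give BKBs a provable advantage over BNs in validation.

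We have not determined the optimal order for unrestricted BKBs, which can also exclude a state by making its support circular. That order lies between $(n/\log n)^{1/3}$ and $\sqrt n$. In addition, our construction builds a new knowledge base. Obtaining similar bounds while retaining the rules of a given BKB remains open.

## Appendix A

### A.1. Proof of Lemma 4.1

Step 1 of Algorithm 1 reads at most $2m$ variables. Steps 2 and 3 together read at most $2m-2$ more. Step 4 reads at most $2m-2$, and applies only when steps 2 and 3 do not. Hence the rule length is at most $4m-2$. Each variable heads at most $|\Theta|+1\le2|\Theta|$ rules.

Every choice made by the algorithm depends only on the head and on the values already read. Two runs with the same head therefore either give the same rule or read different values of a common variable. This proves condition 2 of Definition 2.1, and condition 1 is clear.

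It also follows that, in a supported state $\theta$, each variable $X$ reads exactly what the algorithm reads on $(X,\theta)$. Moreover, some state of $\Theta\cup\{o\}$ agrees with $\theta$ on $V_\theta(X)$.

**Claim.** *For $0\le j\le b-1$, every supported state $\theta$ agrees on $U_j$ with some state of $\Theta\cup\{o\}$.*

We use induction on $j$. If $\theta$ is zero on $U_j$, and in particular if $j=0$, take $o$. Otherwise let $Y\in U_j$ be the first nonzero variable of $\theta$. Choose $\eta\in C(Y)\cup\{o\}$ agreeing with $\theta$ on $U_{j-1}$, and an index $a$, as follows.

- If $Y\in U_{j-1}$, take $\eta$ from the induction hypothesis. Its leader is $Y$, so we can choose $a$ with $Y\in\Lambda_a$.
- If $Y\in B_j$, take $\eta=o$ and any $a$.

In both cases the $a$th variable of $B_{j+1}$ reads $Y$ in step 1 and selects it in step 2. Hence some $\zeta\in C(Y)$ agrees with $\theta$ on $B_j\cup(D(Y)\cap U_j)$. The states $\eta$ and $\zeta$ agree on $D(Y)\cap U_{j-1}$. Their first difference, if any, belongs to $D(Y)$, so they agree on all of $U_{j-1}$. Thus $\zeta$ agrees with $\theta$ on $U_j$, proving the claim.

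Now write $U=U_{b-1}$, and let $\theta$ be supported.

*Case 1: $\theta$ has a nonzero variable in $U$.* By the claim, $\theta$ agrees on $U$ with some $\eta\in\Theta$. Let $Y\in\Lambda_a$ be the leader of $\eta$, and let $X$ be the $a$th variable of $B_b$. Then $X$ selects $Y$ in step 2 and executes step 3. So some $\zeta\in C(Y)$ agrees with $\theta$ on $B_b\cup(D(Y)\cap U)$. As above, $\zeta$ and $\eta$ agree on $U$. Therefore $\theta=\zeta\in\Theta$.

No other supported state $\theta'$ uses this rule of $X$. Such a state would be nonzero at $Y$, and would therefore belong to $C(Y)$ by what we have just proved. It would agree with $\theta$ on $D(Y)\cap U$, hence on $U$, and also on $B_b$.

Next, let $X'\ne X$ belong to $B_b$. If $X'$ selects a variable $Y'$ in step 2, then $\theta\in C(Y')$, so $Y\in D(Y')\cap U$. Thus $Y$ is the first nonzero variable among those that $X'$ reads. Since $Y\in\Lambda_a$, the variable $X'$ does not execute step 3. If instead $X'$ enters step 4, then $\theta\in C(X')$. It therefore reads $Y$ in step 4(a) and does not execute step 4(b).

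Consequently $X$ is the only variable that reads members of $B_b$. Moving $X$ to the end of the variable order makes every variable read only earlier ones. So $\theta$ is well-represented.

*Case 2: $\theta$ is zero on $U$.* No variable executes step 3, and exactly the nonzero variables execute step 4(b). Every variable reads only earlier ones, so $\theta$ is well-represented.

The graph is therefore non-circular. Every state of $\Theta$ is supported by construction, and hence is well-represented.

It remains to assign the factors.

- The rules of the first variable receive $\mu(o)$.
- A rule that executes step 3 is used by a unique supported state $\theta$. It receives $\mu(\theta)/\mu(o)$.
- A rule of $X$ that executes step 4(b) specifies the variables of $B_b$ up to and including $X$. Extend these values by zeros to a complete state $\eta$, and obtain $\eta^-$ by resetting $X$ to zero. The rule receives $\mu(\eta)/\mu(\eta^-)$.
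- All other rules receive 1.

All factors lie in $[3/4,4/3]$. In Case 1 their product is $\mu(o)\cdot\mu(\theta)/\mu(o)=\mu(\theta)$. In Case 2 the product telescopes over the nonzero variables to $\mu(\theta)$. □

### A.2. Proof of Lemma 4.2

We use induction on $N$. If $N\le m$, let each variable read all earlier variables, and take the rules obtained from the states of $\Theta$. The supported states are exactly those of $\Theta$. Give the rule of the last variable in $\theta$ the factor $\mu(\theta)$, and give the rules of all other variables the factor 1. This is an acyclic $\mu$-representation of rule length at most $m-1$.

Let $N>m$. If $\Theta$ is sparse, apply Lemma 4.1. Otherwise there is a variable $X$ such that every set $\Theta_v=\{\theta\in\Theta:\theta(X)=v\}$ has size at most $|\Theta|-m$.

For each nonempty $\Theta_v$, apply the induction hypothesis on the other variables, with $\mu$ restricted to $X=v$. Add $X=v$ to every resulting tail, and add the rule $\emptyset\Rightarrow(X=v)$ with factor 1. Take the union over $v$.

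The enlarged tails for different values $v$ are mutually exclusive. A complete state with $X=v$ is supported exactly when $\Theta_v$ is nonempty and the rest of the state is supported in the graph for $\Theta_v$. Since $X$ reads nothing, non-circularity and the products of factors are preserved. Each variable heads at most $\sum_v2|\Theta_v|=2|\Theta|$ rules. The rule length is at most
$$1+4m-2+\left\lfloor\frac{|\Theta|-m-1}{m}\right\rfloor=4m-2+\left\lfloor\frac{|\Theta|-1}{m}\right\rfloor.\qquad\square$$

### A.3. Proof of Theorem 4.3

A satisfiable set is consistent by Theorem 3.1. Conversely, let $\theta_1,\dots,\theta_n$ be witnesses, numbered so that every link $t_i\to t_j$ has $i<j$. Let $\Theta$ be the set of witnesses. For $\theta\in\Theta$, let $j$ be the least index with $\theta_j=\theta$, and put
$$\mu(\theta)=1+\frac{n+1-j}{3n}.$$
Put $\mu(\theta)=1$ for all other complete states.

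A state that is incorrect for $t_i$ either lies outside $\Theta$ or has least index greater than $i$. Hence
$$\mu(\theta_i)>\mu(\theta)\quad\text{whenever $\theta$ is incorrect for }t_i.\tag{1}$$

Apply Lemma 4.2 with $m=\lceil\sqrt n\rceil$. The rule length is at most $5m-3$, and there are at most $2nN$ S-nodes. If the head variable of $q$ has $d$ values, set
$$w(q)=\frac{3\varphi(q)}{4d}\in\left[\frac9{16d},\frac1d\right].$$
Condition 3 of Definition 2.1 holds because each of its sums has at most $d$ terms.

A complete inference has exactly one S-node for each variable. There is therefore a constant $c>0$ with $P(\theta)=c\mu(\theta)$ for every well-represented complete state $\theta$. By (1), the BKB satisfies $T$.

The recursion in A.2 has at most $n$ leaves and depth less than $m$. Every operation in it takes polynomial time, and every factor is a ratio of integers at most $4n$. This proves the running time bound. □

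### A.4. Proof of Proposition 4.1

Use $\Theta$ and $\mu$ from A.3, and let $\nu$ be the distribution proportional to $\mu$ on $\Theta$ and zero elsewhere. Let $D$ be the set of first differences among $\Theta$, so that $|D|\le n-1$. Take the members of $D$ preceding $X$ as the parents of $X$.

Two states of $\Theta$ that agree on these parents agree on all variables preceding $X$. By the chain rule, the conditional tables of $\nu$, completed by uniform rows where undefined, give a BN with distribution $\nu$. This BN satisfies $T$ by (1). Mixing every row with a sufficiently small amount of the uniform distribution preserves the strict inequalities. □

### A.5. Proof of Lemma 5.1

*Size.* Types 1 and 2 contribute $2N-1$ test cases. The function $\lambda$ takes $h$ values on the pivots. Each value $\lambda$ belongs to $N/(2\lambda)$ pivots, each contributing $4(\lambda-1)$ test cases. The total is less than $2(h+1)N$.

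*Consistency.* Form a list of states as follows. For $l=1,\dots,N-1$ in turn, list the pairs $\{r,l\}$ with $r$ a pivot and $l\in R(r)$, in decreasing order of $r$, and then list $\{l\}$. Finish with $\emptyset$ and then $\{0\}$.

Each witness in Table 2 is the first listed state containing the corresponding evidence. For types 1, 2, 4 and 5 this follows directly from the order of the list. For type 3, an earlier state would have the form $\{r',r\}$ with $r'\in L(r)$ and $r\in R(r')$. But $r'\in L(r)$ implies that $\lambda(r')$ divides $r-r'$, so $r\notin R(r')$.

Thus every link of the consistency graph leads to a strictly later witness, and the graph is acyclic.

*Interactions.* Types 1 and 2 give
$$P(\{j\})>P(\emptyset)>P(\{0\})>P(\{0,j\})\ge0\qquad(j\ge1).$$
So $\emptyset$ and all singletons are well-represented. Moreover,
$$j\ge1\ \text{ and }\ P(\{i,j\})<P(\{i\})\quad\Longrightarrow\quad i,j\text{ interact}.\tag{2}$$
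In particular, 0 interacts with every other variable.

Let $r$ be a pivot. By type 3, $\{r\}$ is the unique most probable state containing $[\{r\};L(r)\cup R(r)]$. By (2), $r$ interacts with every member of $L(r)\cup R(r)$.

Let $i\in L(r)$ and $l\in R(r)$. Types 1 and 4 give $P(\{r\})<P(\{i\})$. Type 5 gives a state $\sigma$ with $\{r,l\}\subseteq\sigma\subseteq L(r)\cup\{r,l\}$ that is more probable than $\{i,l\}$. Hence
$$P(\{i,l\})<P(\sigma)<P(\{r\})<P(\{i\}),$$
and $i,l$ interact.

Finally, let $1\le i<l$ lie in different classes. Choose $r\in[i,l]$ maximizing $\lambda(r)$. The interval contains a pivot, so $r$ is a pivot. Both numbers $r\pm\lambda(r)$ are multiples of $2\lambda(r)$ and hence lie outside $[i,l]$. Therefore $i\in L(r)\cup\{r\}$ and $l\in R(r)\cup\{r\}$, and one of the preceding cases applies. □

### A.6. Proof of Lemma 5.2

(a) Let $q_0$ and $q_1$ support $z$ in $\emptyset$ and $\{z\}$, respectively. As $z$ is a sink, (F1) gives
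$$P(\{z\})/P(\emptyset)=w(q_1)/w(q_0).$$
Since $u\notin A_z$, the same two S-nodes support $z$ in $\{u\}$ and $\{u,z\}$.

Suppose that no variable reads $z$ in $\{u\}$. On passing to $\{u,z\}$, all other variables keep their S-nodes. No cycle is created, because $z$ is still unread. Hence $P(\{u,z\})/P(\{u\})=w(q_1)/w(q_0)$, contradicting the interaction.

So some $c$ reads $z$ in $\{u\}$. It does not read $z$ in $\emptyset$, so (F1) implies $u\in V_\emptyset(c)$.

(b) Let $z,z'$ be interacting sinks. If $z'\in A_z$, then $z$ reads $z'$ in $\{z\}$. Otherwise part (a) applies with $u=z'$. Since $z'$ is a sink, we must have $c=z'$, so $z'$ reads $z$ in $\{z'\}$. Each sink reads at most $k$ variables in its own singleton state, which gives the bound. □

### A.7. Proof of Theorem 5.3

Let $k$ be the rule length of a satisfying BKB.

For (a) and (b), use $T_{N,2}$, where $N$ is the largest power of two with $6N\le n$. Then $N\ge4$ and $N>n/12$.

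For (c) and (d), use $T_{N,s}$, where $N=2^s$ is largest subject to $2(s+1)N\le n$. Then $N=\Omega(n/\log n)$, and all pairs of variables interact.

**(a) Non-circular BKBs.** Say that $x$ *links* two distinct variables $i,j$ if $i\in V_\emptyset(x)$ and $j\in V_{\{i\}}(x)$, or if this holds with $i,j$ exchanged. There are at most $k+1$ choices of $i$. By (F2), each lies in $V_{\{i\}}(x)$, leaving at most $k$ choices of $j$. So $x$ links at most $k(k+1)$ pairs.

Suppose that no variable links $i,j$, and fix $x$. The set $V_\emptyset(x)$ cannot contain both $i$ and $j$. Otherwise $j\notin V_{\{i\}}(x)$ and $i\notin V_{\{j\}}(x)$, so the S-nodes of $x$ in $\{i\}$ and $\{j\}$ both support $x$ in $\{i,j\}$. They must then coincide, although $i\in V_{\{i\}}(x)$ by (F2).

If $V_\emptyset(x)$ contains neither variable, then $x$ has the same S-node in $\emptyset,\{i\},\{j\}$ and $\{i,j\}$. If it contains only $i$, then $x$ has a common S-node in $\emptyset$ and $\{j\}$, and a common S-node in $\{i\}$ and $\{i,j\}$. The case of $j$ is symmetric.

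Thus $\{i,j\}$ is supported, and non-circularity makes it well-represented. Multiplying the weights over all $x$ shows that $i,j$ do not interact.

Every interacting pair is therefore linked. By Lemma 5.1,
$$Nk(k+1)\ge6(N/4)^2.$$
Hence $(k+1)^2>3N/8>n/32$, which proves (a).

**(b) Acyclic BKBs.** Order the correlation-graph topologically, and let $X_z=0$ be the last I-node of value 0. It occurs in no tail whose head has value 0. In particular, $z$ is a sink.

Let $u\notin A_z$ belong to a class other than that of $z$. By Lemma 5.2(a), some variable reads $z$ in $\{u\}$. This variable has value 1, so it is $u$. Hence $X_u=1$ follows all I-nodes of value 0, and no variable reads $u$ in $\{u\}$. By (F2), $u$ is a sink.

Each class not containing $z$ thus has at least $g=N/4-2k$ sinks. If $g>0$, choose $g$ sinks from each of two such classes. Lemma 5.2(b) gives $g^2\le2gk$. So $g\le2k$ in all cases, and $k\ge N/16>n/192$.

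**(c) Complete BKBs.** For distinct sinks, write $z\succ z'$ if $z$ reads $z'$ in $\{z\}$. By the proof of Lemma 5.2(b), every two sinks are related in at least one direction. They cannot be related in both, since by (F2) they would then read each other in $\{z,z'\}$.

Suppose that $z\succ z'\succ z''\succ z$. Then $z$ does not read $z''$ in $\{z\}$. By (F1) it reads $z'$ in $\{z,z''\}$, and by (F2) it does so in $\{z,z',z''\}$. Applying the same argument to $z'$ and $z''$ gives a reading cycle in that state, contrary to completeness.

Thus $\succ$ is a linear order. Its greatest element $z$ has every sink in $A_z$.

Suppose that $A_z$ omits some variable. Since reading in $\emptyset$ is acyclic, there is a variable $u\notin A_z$ all of whose readers in $\emptyset$ lie in $A_z$. It has at least one such reader, because it is not a sink.

Take $c$ from Lemma 5.2(a). By (F2), $c$ reads $z$ in both $\{u\}$ and $\{u,z\}$. If $c\ne u$, put $y=c$. If $c=u$, let $y$ be any reader of $u$ in $\emptyset$. In the latter case $y$ reads $u$ in $\{z\}$ by (F1), and hence in both $\{u\}$ and $\{u,z\}$ by (F2).

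In either case $y\in A_z\setminus\{z\}$, and there is a reading path from $y$ to $z$ in both $\{u\}$ and $\{u,z\}$. Since $u\notin A_z$, the S-nodes of $z$ in these two states are its S-nodes in $\emptyset$ and $\{z\}$. At least one of them reads $y$. This closes a cycle, contradicting completeness.

Therefore $N=|A_z|\le2k+1$, which proves (c).

**(d) Arbitrary BKBs.** In this part, reading refers to $\emptyset$ unless another state is named. Let $Z$ be the set of sinks. Lemma 5.2(b) gives $\binom{|Z|}{2}\le k|Z|$, so $|Z|\le2k+1$. Hence $A=\bigcup_{z\in Z}A_z$ has at most $(2k+1)^2$ members.

For each $x\in A\setminus Z$, choose a reader $\pi(x)$ of $x$, and put
$$B=Z\cup\bigcup_{x\in A\setminus Z}V_\emptyset(\pi(x)).$$
Then $|B|\le(k+1)(2k+1)^2$. We show that $B$ contains every variable.

For a variable $u$, let $F_u$ be the set of endpoints of paths $x_0,\dots,x_p$, with $p\ge0$, such that $x_0\in Z$ and, for every $i<p$,
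$$x_i\text{ reads }x_{i+1}\quad\text{and}\quad u\notin V_\emptyset(x_i).$$
Thus $Z\subseteq F_u$. By (F1), all these paths are also present in $\{u\}$.

**Claim.** *Every $x\notin A$ has a reader outside $F_x$.*

Suppose that all readers of $x$ lie in $F_x$, and consider the set $F_x\cup\{x\}$ in the state $\{x\}$.

- Each member of $F_x\setminus Z$ is read by its predecessor on a defining path.
- Each sink is read by $x$ or by a reader of $x$, by Lemma 5.2(a).
- The variable $x$ is not a sink, and by (F2) its readers still read it.

So every member of this nonempty finite set is read in $\{x\}$ by a member of the set. This gives a cycle, although $\{x\}$ is well-represented. The claim follows.

Now suppose that $u\notin B$. Then $u\notin Z$, so $u\notin F_u$ by the definition of the paths. By acyclicity, there is a variable $x\notin F_u$ all of whose readers belong to $F_u$. In particular, $x\notin Z$.

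Every reader $y$ of $x$ has $u\in V_\emptyset(y)$, since otherwise a defining path to $y$ would extend to $x$. If $x\in A$, taking $y=\pi(x)$ gives $u\in B$. Hence $x\notin A$.

By the claim, $x$ has a reader $c\notin F_x$. Take a path $x_0,\dots,x_p=c$ showing that $c\in F_u$. Since $c\notin F_x$, some $i<p$ has $x\in V_\emptyset(x_i)$. Then either $x=x_i$ or $x_i$ reads $x$. Both alternatives give $x\in F_u$, a contradiction.

Thus $N\le(k+1)(2k+1)^2\le4(k+1)^3$, which proves (d). □
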